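# Locally Private Decentralized Submodular Maximization with One Vote per User

Claude

*Autonomous unpublished manuscript*

## Abstract

Many submodular objectives are averages of utilities that belong to individual users. We determine the optimal additive error of maximizing such an objective when the users trust no one, that is, under $\varepsilon$-local differential privacy. Consider $M$ monotone submodular utilities with values in $[0,1]$, a matroid of rank $k$ on $n$ items, and $\varepsilon\le1$. Our algorithm attains $(1-1/e)\mathrm{OPT}-O(\sqrt{kn/M}/\varepsilon)$, and each user sends a single bit. This error is optimal up to a constant, even among fully interactive protocols that aim at any smaller constant ratio.

The algorithm also runs online over a network of $N$ nodes and diameter $D$. For every fixed $0<\alpha<1-1/e$ and every network, it attains the minimax $\alpha$-regret $\Theta(\min\{T,\sqrt{knT/N}/\varepsilon+(D+1)k\log(n/k)\})$. The main observation is that the gradient of the non-oblivious boosting function can be estimated from one vote for one item. Finally, we show that non-interactive protocols need $\exp(n^{\Omega(1)})$ users, already for maximum coverage.

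## 1 Introduction

Recommendation and facility-location services learn from preferences that are scattered over many machines. Keeping the data on these machines does not by itself protect the users, because the gradients that the machines exchange can reveal what an individual likes. Local differential privacy (LDP) gives a formal protection: each user randomizes her messages before they leave her device (Kasiviswanathan et al., 2011).

A basic task in these services is to choose a feasible set that maximizes the average of the users' monotone submodular utilities. Under a cardinality constraint, this is the combinatorial public projects problem. If a trusted curator sees all the utilities, the optimal private error is essentially known (Gupta et al., 2010; Ghazi et al., 2024). To our knowledge, the optimal error in the local model has remained open beyond the selection of a single item.

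Zhang et al. (2022b) studied the non-private decentralized online problem. Using blocking and random permutations in one algorithm, and a boosting function in another, they showed that the ratio $1-1/e$ needs only *one* stochastic gradient of each local function. Their aim was to save communication, but this one-shot property also suits local privacy, since a user who is asked once need not split her privacy budget. However, a gradient has $n$ coordinates, and privatizing it with a general-purpose mechanism turns out to be wasteful. This leads to the following question:

> **What is the smallest error with which a sum of submodular functions can be maximized when each function is seen only through a locally private channel?**

We answer it up to constant factors. Our contributions, stated here for $\varepsilon\le1$, are as follows.

- We give a **Private Vote** estimator of the boosting gradient and build on it the Private-Vote Boosting Ascent (**PVBA**) algorithm. Offline, **PVBA** has ratio $1-1/e$ and additive error $O(\sqrt{kn/M}/\varepsilon)$ under any matroid constraint. Online, privacy contributes $O(\sqrt{knT/N}/\varepsilon)$ to the regret of each node, whatever the topology.
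- We prove matching lower bounds for fully interactive protocols when $n/k$ exceeds a constant. They settle the offline error for every ratio $\alpha\le1-1/e$, and the online regret on every network for every $\alpha<1-1/e$. With the appropriate dependence on $\varepsilon$, the bounds match for all $\varepsilon\le1+\ln k$.
- We show that although each user needs to speak only once, the users cannot all speak at the same time. Non-interactive protocols need exponentially many users.

## 2 Related Works

**Table 1.** Private maximization of an average of $M$ monotone submodular functions, for $\varepsilon\le1$. The second row is a routine combination of known tools, described below.

| Method | Model | Ratio | Additive error |
|---|---|---|---|
| Ghazi et al. (2024) | trusted curator | $1-1/e-\eta$ | $O\big(k\log(n/\eta)/(\eta\varepsilon M)\big)$ |
| Boosting with a generic mechanism | local | $1-1/e$ | $O\big(k\sqrt{n\log(en/k)/M}/\varepsilon\big)$ |
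| **PVBA** (Theorem 2) | local, one bit per user | $1-1/e$ | $O\big(\sqrt{kn/M}/\varepsilon\big)$ |
| Lower bound (Theorem 3) | local, fully interactive | any constant | $\Omega\big(\min\{1,\sqrt{kn/M}/\varepsilon\}\big)$ |

Private submodular maximization has mostly been studied with a trusted curator. Gupta et al. (2010) treated cardinality constraints. They exploited the fact that one user's marginal gains along a chain sum to at most one, and we use this fact as well. Mitrovic et al. (2017), Chaturvedi et al. (2021) and Ghazi et al. (2024) considered matroids, and Perez-Salazar and Cummings (2021) considered the online problem. Without a trusted server, Wang et al. (2023) ran the greedy algorithm on locally perturbed values under a cardinality constraint. Rafiey (2024) used secure aggregation and left other notions of privacy open.

Non-oblivious potentials for submodular maximization go back to Filmus and Ward (2014), and the continuous boosting function is due to Zhang et al. (2022a). Zhang et al. (2022b) brought it to decentralized online learning, along with the blocking and permutation technique of Zhang et al. (2019). Wan et al. (2026) and Lu et al. (2026) give recent non-private improvements. One can feed boosting gradients, privatized by the $\ell_\infty$ mechanism of Duchi et al. (2018), to entropic mirror ascent. This gives the second row of Table 1, which needs a factor $k\log(en/k)$ more users than **PVBA**.

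Our algorithm borrows local hashing (Bassily and Smith, 2015; Wang et al., 2017), the square-root regularizer for semi-bandits (Audibert et al., 2014), its combination with entropy (Zimmert and Seldin, 2020), and interleaving for delayed feedback (Weinberger and Ordentlich, 2002).

Our interactive lower bound follows the contraction and cut-and-paste approach of Braverman et al. (2016) and Duchi and Rogers (2019). The network lower bound combines the delay argument of Wan et al. (2024) with a shrinking-candidates adversary in the style of Littlestone (1988). The non-interactive bound uses moment matching, as Dagan and Feldman (2020) did for linear classifiers and Balkanski et al. (2017) did for optimization from samples.

## 3 Preliminaries

### 3.1 Notations

The items are $[n]=\{1,\dots,n\}$. The feasible sets $\mathcal I$ form a loopless matroid of rank $k$, with polytope $\mathcal K=\mathrm{conv}\{\mathbf 1_S:S\in\mathcal I\}$. We write
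$$c_\varepsilon=\frac{e^\varepsilon}{(e^\varepsilon-1)^2},\qquad V=1+kc_\varepsilon,\qquad H=k\ln\frac{en}{k}.$$
Then $|\mathcal I|\le e^H$ and $1\le H\le n$. For $\varepsilon\le1$ we have $c_\varepsilon=\Theta(\varepsilon^{-2})$. For $\varepsilon\le1+\ln k$ we have $kc_\varepsilon\ge1/e$, and hence $V=\Theta(kc_\varepsilon)$. The constants in $\Omega_\alpha$ and $\Theta_\alpha$ depend only on $\alpha$.

### 3.2 Submodularity and Boosting

Let $\mathcal F$ be the class of monotone submodular functions $f:2^{[n]}\to[0,1]$ with $f(\emptyset)=0$. It contains the *coverage utilities* $\phi_A(S)=\mathbb 1\{S\cap A\ne\emptyset\}$ for $A\subseteq[n]$.

For $\mathbf x\in[0,1]^n$, the multilinear extension $f(\mathbf x)$ is the expected value of $f$ on a set that contains each item $j$ independently with probability $x_j$. It is monotone and continuous DR-submodular. Swap rounding (Chekuri et al., 2010) turns $\mathbf x\in\mathcal K$ into a random $S\in\mathcal I$, without access to $f$, such that $\mathbb Ef(S)\ge f(\mathbf x)$ for every submodular $f$.

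The boosting function $F$ of $f$ has gradient
$$\nabla F(\mathbf x)=\int_0^1e^{z-1}\nabla f(z\mathbf x)\,dz\in[0,1]^n.$$

**Lemma 1** (Zhang et al., 2022a). *For $f\in\mathcal F$ and $\mathbf x,\mathbf y\in[0,1]^n$,*
$$\langle\nabla F(\mathbf x),\mathbf y-\mathbf x\rangle\ge(1-1/e)f(\mathbf y)-f(\mathbf x),\qquad\langle\nabla F(\mathbf x),\mathbf x\rangle\le f(\mathbf x).$$

We recall the short proof in Appendix A.

### 3.3 Problem Formulation

**Online problem.** There are $N$ nodes on a known connected undirected graph of diameter $D$. Each round $t\in[T]$ has three steps:

1. Every node $i$ chooses a set $S_i(t)\in\mathcal I$.
2. A new user with utility $f_{t,i}$ arrives at node $i$. She communicates only with that node.
3. Every node exchanges one message with each neighbor.

With $f_t=\frac1N\sum_if_{t,i}$, the $\alpha$-regret of node $i$ is
$$\mathcal R_\alpha(T,i)=\alpha\max_{S\in\mathcal I}\sum_{t=1}^Tf_t(S)-\sum_{t=1}^Tf_t(S_i(t)).$$

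**Offline problem.** A server communicates with $M$ users, whose average utility is $\bar f$, and outputs $S\in\mathcal I$. Its *$\alpha$-error* is $\alpha\max_{S'\in\mathcal I}\bar f(S')-\mathbb E\bar f(S)$.

**Assumption 1.** All utilities belong to $\mathcal F$ and are fixed before the protocol starts.

The coins of the nodes or the server are public. The *transcript* is the finite list of bit strings sent by the users. Each message may depend on the sender's utility and private coins, on the public coins, and on all earlier messages.

**Definition 1.** A protocol is *$\varepsilon$-LDP* if, for every value of the public coins, changing one user's utility changes the probability of each transcript by a factor of at most $e^\varepsilon$. It is *non-interactive* if each user sends one message that does not depend on the other messages.

A user may be queried many times, so Definition 1 covers the fully interactive model of Joseph et al. (2019).

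## 4 Private-Vote Boosting Ascent

### 4.1 The Private Vote

By Lemma 1, the numbers $x_j\partial_jF(\mathbf x)$ sum to at most one. A user can therefore convey the whole boosting gradient, in expectation, by voting for at most one item.

A private vote among $n$ items would put noise on all $n$ coordinates. Instead, the node draws a public list of at most $k$ items in expectation, and the user votes within this list. Set
$$m=\lfloor e^\varepsilon\rfloor+1,\qquad\lambda=\frac{e^\varepsilon-1}{e^\varepsilon+m-1}.$$

> **Algorithm 1: Private Vote**
>
> **Input:** $\mathbf x\in(0,1]^n$ at the node and $f\in\mathcal F$ at the user.
>
> 1. For each item $j$, the node independently draws $z_j$ uniformly from $[0,1/x_j]$ and $h(j)$ uniformly from $[m]$. It sorts $R=\{j:z_j\le1\}$ by $z_j$, breaking ties by index, and sends $(j,z_j,h(j))_{j\in R}$.
> 2. For $j\in R$, let $R_j$ be the set of items that precede $j$. The user computes $p_j=e^{z_j-1}\big(f(R_j\cup\{j\})-f(R_j)\big)$.
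> 3. The user selects $j\in R$ with probability $\lambda p_j$ and replies $Y=h(j)$. If no item is selected, she replies with a uniform $Y\in[m]$.
> 4. The node sets $v_j=\dfrac{m\,\mathbb 1\{h(j)=Y\}-1}{\lambda(m-1)}$ for $j\in R$, and $v_j=0$ otherwise.

**Lemma 2** (Proof in Appendix A). *Algorithm 1 is $\varepsilon$-LDP. With $\mathbf g=\nabla F(\mathbf x)$, its output satisfies*
$$\mathbb Ev_j=x_jg_j,\qquad\mathbb Ev_j^2\le x_j(5c_\varepsilon+2g_j),\qquad|v_j|\le3\sqrt V.$$

**Remark 1.** The reply is a single bit when $\varepsilon<\ln2$. For $\varepsilon\le1$, running the algorithm with $\min\{\varepsilon,1/2\}$ gives one-bit replies and changes our bounds by a constant factor.

### 4.2 The Decentralized Algorithm

The unbiased estimate $v_j/x_j$ is noisy where $x_j$ is small, so we use a regularizer that is strongly curved there. Let $\mathbf u$ maximize $\sum_j\ln u_j$ over $\mathcal K$. Its optimality condition is
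$$\sum_jy_j/u_j\le n\qquad\text{for all }\mathbf y\in\mathcal K.\tag{1}$$
For parameters $a,b,\delta>0$, define $\mathcal K_\delta=(1-\delta)\mathcal K+\delta\mathbf u$ and
$$\psi(\mathbf x)=\sum_j\Big(-4a\sqrt{x_j/u_j}+b\,x_j\ln x_j\Big),\qquad\theta_j(\mathbf x)=\frac a{\sqrt{u_jx_j}}+b.$$
Then $\partial_j^2\psi(\mathbf x)=\theta_j(\mathbf x)/x_j$. The square-root term absorbs the noise of the votes, and the entropy term absorbs their mean. We write $D_\psi$ for the Bregman divergence of $\psi$.

The rounds are grouped into blocks of length $\tau=2D+1$. One block is long enough to sum vectors up a breadth-first tree and broadcast the total.

> **Algorithm 2: Private-Vote Boosting Ascent (PVBA)**
>
> **Input:** horizon $T$, privacy level $\varepsilon$, and $\gamma\in(0,1/2]$.
>
> 1. Set $Q=\lceil T/\tau\rceil$, $B=N\tau$, $\delta=\min\{2^{-8},\sqrt{nV/(BQ)}\}$, $a=V/(\delta B)$ and $b=3/\gamma$.
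> 2. Set $\mathbf x(1)=\mathbf x(2)=\arg\min_{\mathcal K_\delta}\psi$.
> 3. In every round of block $q$, each node plays a swap rounding of $\mathbf x(q)$ and runs Algorithm 1 at $\mathbf x(q)$ with its new user.
> 4. During block $q+1$, the nodes compute the sum $\mathbf s(q)$ of the $B$ vectors $\mathbf v$ from block $q$. Each node then sets
> $$\hat g_j(q)=\frac{s_j(q)}{Bx_j(q)},\qquad\tilde g_j(q)=\min\Big\{\hat g_j(q),\tfrac12\theta_j(\mathbf x(q))\Big\},$$
> $$\mathbf x(q+2)=\arg\max_{\mathbf x\in\mathcal K_\delta}\ \langle\tilde{\mathbf g}(q),\mathbf x\rangle-D_\psi(\mathbf x,\mathbf x(q)).$$

The optimization steps are separable convex programs over a matroid polytope. As is usual for projections, we treat them as exact.

**Theorem 1** (Proof in Appendix A). *Algorithm 2 is $\varepsilon$-LDP. Under Assumption 1, every node $i$ satisfies*
$$\mathbb E\,\mathcal R_{1-1/e-\gamma}(T,i)\le550\sqrt{\frac{nVT}{N}}+\frac{12\tau H}{\gamma}.$$
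*With $\gamma=\min\{1/2,\sqrt{\tau H/T}\}$, it satisfies*
$$\mathbb E\,\mathcal R_{1-1/e}(T,i)\le550\sqrt{\frac{nVT}{N}}+13\sqrt{\tau HT}.$$

**Remark 2.** Privacy enters only the first term and the topology only the second. For $\varepsilon\le1$, the first term of the last bound is dominated by the second once $N\ge kn/(\varepsilon^2\tau H)$.

### 4.3 The Offline Problem

The server permutes the users at random and splits them into $T$ batches of $N=M/T$ users. It simulates Algorithm 2 on a complete graph, with the second choice of $\gamma$ in Theorem 1. It outputs $S_1(t)$ for a uniform $t\in[T]$.

**Theorem 2** (Proof in Appendix A). *For every $T$ dividing $M$, this protocol is $\varepsilon$-LDP and has $(1-1/e)$-error at most*
$$552\sqrt{nV/M}+23\sqrt{H/T}.$$
*In particular, $T=M$ gives error $O(\sqrt{nV/M})$, which is $O(\sqrt{kn/M}/\varepsilon)$ for $\varepsilon\le1$.*

## 5 Lower Bounds

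All results in this section use the constraint $|S|\le k$ and coverage utilities. They place no limit on computation or message length.

### 5.1 Interactive Protocols

**Theorem 3** (Proof in Appendix B). *For every $\alpha\in(0,1]$ there is a constant $C_\alpha$ with the following property. If $n\ge C_\alpha k$, $M\ge n$ and $\varepsilon\le1+\ln k$, then every $\varepsilon$-LDP protocol has $\alpha$-error*
$$\Omega_\alpha\Big(\min\Big\{1,\sqrt{knc_\varepsilon/M}\Big\}\Big)$$
*on some input.*

**Theorem 4** (Proof in Appendix B). *Let $\alpha\in(0,1]$, $n\ge C_\alpha k$ and $\varepsilon>0$. For every connected network and every $\varepsilon$-LDP online protocol, there are an input and a node $i$ with*
$$\mathbb E\,\mathcal R_\alpha(T,i)=\Omega_\alpha\Big(\min\Big\{T,\ \sqrt{knc_\varepsilon T/N}+(D+1)H\Big\}\Big).$$

Since $V=\Theta(kc_\varepsilon)$ for $\varepsilon\le1+\ln k$, Theorems 1–4 answer our question.

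**Corollary 1.** *Consider the constraint $|S|\le k$, or the worst matroid of rank $k$. Let $n\ge C_\alpha k$ and $\varepsilon\le1+\ln k$.*

1. *For $0<\alpha\le1-1/e$ and $M\ge n$, the minimax $\alpha$-error is $\Theta_\alpha(\min\{1,\sqrt{knc_\varepsilon/M}\})$.*
2. *For $0<\alpha<1-1/e$ and every connected network, the minimax $\alpha$-regret of the worst node is $\Theta_\alpha(\min\{T,\sqrt{knc_\varepsilon T/N}+(D+1)H\})$.*

### 5.2 Non-Interactive Protocols

In **PVBA**, the list shown to a user depends on earlier votes. Some dependence of this kind is necessary.

**Theorem 5** (Proof in Appendix B). *Let $r\ge2$ be an integer, $k=2r^4$, $n\ge16r^{13}$ and $n\le M\le c_\varepsilon2^r/r^2$. For every $\alpha\in(0,1]$, every non-interactive $\varepsilon$-LDP protocol has $\alpha$-error at least $0.3\alpha-6/r$ on some input.*

**Remark 3.** Take $n=16r^{13}$ and $\varepsilon=1$. With $n^2$ users, the error in Theorem 2 tends to zero as $r$ grows. A non-interactive protocol still has constant error with $\exp(\Omega(n^{1/13}))$ users, for every constant ratio.

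## 6 Conclusion

One private vote per user suffices for $(1-1/e)$-approximate submodular maximization with the optimal additive error in the local model. The same algorithm has optimal decentralized regret for every constant ratio below $1-1/e$, and interaction cannot be removed. Two boundary cases remain open. At ratio exactly $1-1/e$, the privacy term of the regret is tight, but we only place the network term between $\tau H$ and $\sqrt{\tau HT}$. For $\varepsilon>1+\ln k$, our upper bounds hold, but we do not prove them optimal.

## Appendix A. Proofs in Section 4

### A.1 Properties of the Private Vote

**Proof of Lemma 1.** Integration by parts gives
$$\langle\nabla F(\mathbf x),\mathbf x\rangle=f(\mathbf x)-\int_0^1e^{z-1}f(z\mathbf x)\,dz,$$
which proves the second claim. Monotonicity and concavity along nonnegative directions give
$$\langle\nabla f(z\mathbf x),\mathbf y\rangle\ge f(\mathbf y\vee z\mathbf x)-f(z\mathbf x)\ge f(\mathbf y)-f(z\mathbf x).$$
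Integrating against $e^{z-1}$ and subtracting the identity proves the first claim. ∎

**Proof of Lemma 2.** *Privacy.* The marginal gains along $R$ telescope, so $\sum_jp_j\le f(R)\le1$. Hence, for every choice of the public coins, each reply has probability between $(1-\lambda)/m$ and $\lambda+(1-\lambda)/m$. The ratio of these bounds is $e^\varepsilon$.

*Mean.* Put $p_j=0$ for $j\notin R$. The variable $z_j$ has density $x_j$ on $[0,1]$. Given $z_j=z\le1$, the set $R_j$ contains each $j'\ne j$ independently with probability $zx_{j'}$. Therefore
$$\mathbb Ep_j=x_j\int_0^1e^{z-1}\partial_jf(z\mathbf x)\,dz=x_jg_j.$$
Now fix $\mathbf z$ and $j\in R$. Unless $j$ is selected, $Y$ is independent of $h(j)$. Thus
$$\Pr(Y=h(j)\mid\mathbf z)=\frac1m+\lambda p_j\frac{m-1}m,$$
which gives $\mathbb E[v_j\mid\mathbf z]=p_j$.

*Second moment.* The same formula gives, for $j\in R$,
$$\mathbb E[v_j^2\mid\mathbf z]=\frac1{\lambda^2(m-1)}+\frac{m-2}{\lambda(m-1)}\,p_j.$$
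Let $w=(m-1)e^{-\varepsilon}\in[1/2,1]$. The first term equals $c_\varepsilon(1+w)^2/w\le5c_\varepsilon$. The second is at most $2p_j$, because $\frac{m-2}{m-1}\le1-e^{-\varepsilon}$ and $\frac1\lambda\le\frac2{1-e^{-\varepsilon}}$. Since $\Pr(j\in R)=x_j$, the bound follows.

*Range.* We have $|v_j|\le1/\lambda\le\frac{2e^\varepsilon}{e^\varepsilon-1}\le2\sqrt{1+2c_\varepsilon}\le3\sqrt V$. ∎

### A.2 The Proof of Theorem 1

Each user sends one $\varepsilon$-LDP reply, and her utility affects the other messages only through that reply. So Algorithm 2 is $\varepsilon$-LDP.

The regret never exceeds $T$. The first bound is therefore immediate if $\tau>T$ or $\sqrt{nV/(BQ)}>2^{-8}$. In the remaining case,
$$an=\delta Q,\qquad\tau\delta Q\le\sqrt{2nVT/N}.\tag{2}$$
For the analysis, pad the last block with zero utilities and define $\mathbf x(Q+1)$ and $\mathbf x(Q+2)$ by the same update. We begin with one mirror step.

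**Lemma 3.** *Let $\mathbf x\in\mathcal K_\delta$, write $\theta_j=\theta_j(\mathbf x)$, and suppose $\tilde g_j\le\theta_j/2$ for all $j$. Let $\mathbf x^+$ maximize $\langle\tilde{\mathbf g},\cdot\rangle-D_\psi(\cdot,\mathbf x)$ over $\mathcal K_\delta$. For every $\mathbf y\in\mathcal K_\delta$,*
$$\langle\tilde{\mathbf g},\mathbf y-\mathbf x\rangle\le D_\psi(\mathbf y,\mathbf x)-D_\psi(\mathbf y,\mathbf x^+)+\frac32\sum_j\frac{x_j\tilde g_j^2}{\theta_j}.$$

*Proof.* The optimality of $\mathbf x^+$ and the three-point identity give
$$\langle\tilde{\mathbf g},\mathbf y-\mathbf x^+\rangle\le D_\psi(\mathbf y,\mathbf x)-D_\psi(\mathbf y,\mathbf x^+)-D_\psi(\mathbf x^+,\mathbf x).$$
Let $\psi_j$ be the $j$-th summand of $\psi$. It remains to bound the concave function $t\mapsto\tilde g_j(t-x_j)-D_{\psi_j}(t,x_j)$. Since
$$\psi_j'(2x_j)-\psi_j'(x_j)=\frac{(2-\sqrt2)a}{\sqrt{u_jx_j}}+b\ln2\ge\frac{\theta_j}2\ge\tilde g_j,$$
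this function is nonincreasing for $t\ge2x_j$. On $(0,2x_j]$ we have $\psi_j''\ge2^{-3/2}\theta_j/x_j$. Its supremum is therefore at most
$$\max_t\Big\{\tilde g_j(t-x_j)-2^{-5/2}\frac{\theta_j}{x_j}(t-x_j)^2\Big\}=\sqrt2\,\frac{x_j\tilde g_j^2}{\theta_j}.\qquad∎$$

Let $\bar f_q\in\mathcal F$ be the average of the $B$ utilities in block $q$, and let $\mathbf g(q)$ be its boosting gradient at $\mathbf x(q)$. Next, we bound the second moment of the estimate and the bias caused by clipping.

**Lemma 4.** *Condition on the blocks before $q$ and omit the index $q$. For every $\mathbf y\in\mathcal K$,*
$$\mathbb E\sum_j\frac{x_j\tilde g_j^2}{\theta_j}\le\frac{\langle\mathbf g,\mathbf x\rangle}b+\delta\big(5+\langle\mathbf g,\mathbf u\rangle\big),\qquad\mathbb E\langle\hat{\mathbf g}-\tilde{\mathbf g},\mathbf y\rangle\le25\delta\big(5+2\langle\mathbf g,\mathbf y\rangle\big).$$

*Proof.* Put $\kappa_j=5c_\varepsilon+2g_j\le5V$ and $\xi_j=\hat g_j-g_j$. By Lemma 2, $\xi_j$ is a sum of $B$ independent centered variables, each at most $4\sqrt V/(Bx_j)$ in absolute value. Moreover,
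$$\mathbb E\xi_j^2\le\frac{\kappa_j}{Bx_j},\qquad\text{and hence}\qquad\mathbb E\xi_j^4\le\frac{3\kappa_j^2}{(Bx_j)^2}+\frac{16V\kappa_j}{(Bx_j)^3}.$$

For the first claim, use $\tilde g_j^2\le\hat g_j^2$, $g_j\le1$ and $aB=V/\delta$ to get
$$\mathbb E\sum_j\frac{x_j\tilde g_j^2}{\theta_j}\le\sum_j\Big(\frac{x_jg_j}b+\frac{\kappa_j}{B\theta_j}\Big)\le\frac{\langle\mathbf g,\mathbf x\rangle}b+\frac\delta V\sum_j\kappa_j\sqrt{u_jx_j}.$$
We have $\sqrt{u_jx_j}\le(u_j+x_j)/2$, and $\langle\mathbf g,\mathbf x\rangle\le1$ by Lemma 1. So the last sum is at most $5kc_\varepsilon+1+\langle\mathbf g,\mathbf u\rangle\le V(5+\langle\mathbf g,\mathbf u\rangle)$.

For the second claim, note that $\theta_j\ge b\ge6$, so $g_j\le\theta_j/4$. The inequality $(t-s)_+\le27t^4/(256s^3)$, valid for $s>0$, gives
$$\hat g_j-\tilde g_j\le(\xi_j-\theta_j/4)_+\le7\xi_j^4/\theta_j^3.$$
Since $x_j\ge\delta u_j$, we have $Bx_j\theta_j\ge aB\sqrt\delta=V/\sqrt\delta$. Together with $\sqrt\delta\le1/16$, this yields
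$$\mathbb E(\hat g_j-\tilde g_j)\le7\Big(\frac{3\kappa_j^2\delta}{6V^2}+\frac{16\kappa_j\delta^{3/2}}{V^2}\Big)\le\frac{25\delta\kappa_j}V.$$
Finally, $\sum_j\kappa_jy_j\le5kc_\varepsilon+2\langle\mathbf g,\mathbf y\rangle\le V(5+2\langle\mathbf g,\mathbf y\rangle)$. ∎

**Proof of Theorem 1.** Define
$$\Lambda=\max_{\mathbf y\in\mathcal K}\sum_q\mathbb E\langle\mathbf g(q),\mathbf y\rangle,\qquad\Gamma=\sum_q\mathbb E\langle\mathbf g(q),\mathbf x(q)\rangle,\qquad W=\sum_q\mathbb E\bar f_q(\mathbf x(q)).$$
Lemma 1 gives $\Gamma\le W\le Q$. Let $\mathbf y^*$ attain $\Lambda$, and put $\mathbf y=(1-\delta)\mathbf y^*+\delta\mathbf u$.

On $\mathcal K$ we have $-4an-bH\le\psi\le0$. For the square-root term this follows from (1) and the Cauchy–Schwarz inequality. For the entropy term it follows from Jensen's inequality and $\sum_jx_j\le k$. Since $\mathbf x(1)=\mathbf x(2)$ minimizes $\psi$ over $\mathcal K_\delta$, (2) gives
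$$D_\psi(\mathbf y,\mathbf x(1))\le4\delta Q+bH.$$

Because $\hat{\mathbf g}$ is conditionally unbiased and $\tilde{\mathbf g}\le\hat{\mathbf g}$, in each block
$$\mathbb E\langle\mathbf g,\mathbf y-\mathbf x\rangle\le\mathbb E\langle\tilde{\mathbf g},\mathbf y-\mathbf x\rangle+\mathbb E\langle\hat{\mathbf g}-\tilde{\mathbf g},\mathbf y\rangle.$$
Apply Lemmas 3 and 4 and sum over $q$. The divergences telescope separately over the odd and the even blocks. Since the gradients are nonnegative, we obtain
$$(1-\delta)\Lambda-\Gamma\le2(4\delta Q+bH)+\tfrac\gamma2\Gamma+133\delta Q+52\delta\Lambda.$$
Using $\Lambda\le(\Lambda-\Gamma)+Q$, this becomes
$$(1-53\delta)(\Lambda-\Gamma)\le2bH+\tfrac\gamma2\Gamma+194\delta Q.$$
As $53\delta\le1/2$, we conclude that $\Lambda-\Gamma\le\gamma W+12H/\gamma+388\delta Q$.

By Lemma 1, every $S\in\mathcal I$ satisfies $(1-1/e)\sum_q\bar f_q(S)-W\le\Lambda-\Gamma$. Dividing by $1+\gamma$ gives
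$$W\ge(1-1/e-\gamma)\sum_q\bar f_q(S)-12H/\gamma-388\delta Q.$$
We have $\tau\sum_q\bar f_q=\sum_tf_t$, and swap rounding gives each node an expected reward of at least $\tau W$. Multiplying by $\tau$ and using (2) proves the first bound.

For the second bound, use $\mathcal R_{1-1/e}\le\mathcal R_{1-1/e-\gamma}+\gamma T$ when $\tau H\le T/4$. Otherwise the regret is at most $T\le2\sqrt{\tau HT}$. ∎

### A.3 The Proof of Theorem 2

The permutation is a public coin, so the protocol is private. Let $\mathrm{OPT}=\max_{S\in\mathcal I}\bar f(S)$. For each fixed permutation, Theorem 1 with $\tau\le3$ gives
$$\frac1T\sum_t\mathbb Ef_t(S_1(t))\ge(1-1/e)\mathrm{OPT}-550\sqrt{nV/M}-23\sqrt{H/T}.$$

Let $f_{\ge t}$ be the average utility of the $M_t=N(T-t+1)$ users in batches $t,\dots,T$. Given the earlier batches and $S_1(t)$, batch $t$ is a uniform sample of these users. Hence, averaging also over the permutation,
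$$\mathbb Ef_t(S_1(t))=\mathbb Ef_{\ge t}(S_1(t))\le\mathbb E\bar f(S_1(t))+\mathbb E\max_{S\in\mathcal I}\big(f_{\ge t}(S)-\bar f(S)\big).$$
For fixed $S$ and all $s>0$, the bound of Hoeffding (1963) for sampling without replacement gives
$$\mathbb E\exp\big(s(f_{\ge t}(S)-\bar f(S))\big)\le\exp\big(s^2/(8M_t)\big).$$
Since $|\mathcal I|\le e^H$, the expected maximum is at most $\sqrt{H/(2M_t)}$. Its average over $t$ is at most $\sqrt{2H/M}\le2\sqrt{nV/M}$. ∎

## Appendix B. Proofs in Section 5

We use random inputs and prove each bound for every fixed value of the public coins. Averaging over the coins then yields a fixed hard input. We identify a coverage utility $\phi_A$ with the set $A$. For a distribution $\mathcal D$ on sets, we write $f_{\mathcal D}=\mathbb E_{A\sim\mathcal D}\,\phi_A$.

### B.1 Auxiliary Lemmas

**Lemma 5.** *Let $W$ be a channel with $W(\pi|A)\le e^\varepsilon W(\pi|A')$ for all $\pi,A,A'$. Let $\underline W(\pi)=\min_AW(\pi|A)$. For every distribution $\mu$,*
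$$\sum_{\pi:\,\underline W(\pi)>0}\frac{\mathrm{Var}_{A\sim\mu}W(\pi|A)}{\underline W(\pi)}\le\frac1{c_\varepsilon}.$$

*Proof.* We have $W-\underline W\le(e^\varepsilon-1)\underline W$ and $W-\underline W\le(1-e^{-\varepsilon})W$. Hence $\mathrm{Var}\,W\le\mathbb E(W-\underline W)^2\le\underline W\,\mathbb EW/c_\varepsilon$. Divide by $\underline W$ and sum over $\pi$. ∎

The next lemma reduces an interactive protocol to one user at a time. It is a variant of the cut-and-paste inequality used by Braverman et al. (2016).

**Lemma 6.** *Fix an $\varepsilon$-LDP protocol. Let $P$ and $P'$ be the laws of its transcript when the users are i.i.d. from $\mathcal D$ and from $\mathcal D'$, respectively. Let $P_l$ be the law when user $l$ alone is switched from $\mathcal D$ to $\mathcal D'$. Then*
$$\mathrm{TV}(P,P')\le3\sqrt X,\qquad\text{where }X=\sum_l\chi^2(P_l\|P).$$

*Proof.* By privacy, the transcript laws of all inputs have the same support. The probability of a transcript is a product with one factor per user, and each factor depends only on that user's input and the transcript. So, with $Z_l=P_l/P-1$, switching a set $J$ of users has likelihood ratio $\prod_{l\in J}(1+Z_l)$.

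Taking $|J|=1$ and $|J|=2$ shows that the $Z_l$ are centered and pairwise orthogonal under $P$. Thus $\mathbb E_P(\sum_lZ_l)^2=\mathbb E_P\sum_lZ_l^2=X$.

Let $L=\prod_l(1+Z_l)$. If $\sum_lZ_l^2\le1/4$, then $\ln(1+Z_l)\ge Z_l-Z_l^2$ for each $l$, so
$$1-L\le-\ln L\le\Big|\sum_lZ_l\Big|+\sum_lZ_l^2.$$
Otherwise $1-L\le1\le4\sum_lZ_l^2$. Therefore $\mathrm{TV}(P,P')=\mathbb E_P(1-L)_+\le\sqrt X+4X$. This proves the claim for $X\le1/4$, and the claim is trivial for larger $X$. ∎

**Lemma 7.** *If the $M$ users are i.i.d. from $\mathcal D$, then every random $S\in\mathcal I$, possibly depending on the users, satisfies $\mathbb E\bar f(S)\le2\,\mathbb Ef_{\mathcal D}(S)+H/M$.*

*Proof.* For fixed $S$, we have $\mathbb Ee^{\phi_A(S)}=1+(e-1)f_{\mathcal D}(S)\le e^{2f_{\mathcal D}(S)}$. Hence
$$\mathbb E\max_{S\in\mathcal I}e^{M(\bar f(S)-2f_{\mathcal D}(S))}\le|\mathcal I|\le e^H.$$
Jensen's inequality completes the proof. ∎

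### B.2 The Proofs of Theorems 3 and 4

Set $w=\lceil20/\alpha\rceil$, $p=1/w$ and $d=\lfloor n/k\rfloor$. We take $C_\alpha\ge w^2$, so that $d\ge w^2$. Fix disjoint groups $G_1,\dots,G_k$ of $d$ items each, and let
$$s=\min\Big\{1,\frac{pk}3\sqrt{\frac{pdc_\varepsilon}M}\Big\}\ge\min\Big\{1,\frac{p^{3/2}}5\sqrt{\frac{knc_\varepsilon}M}\Big\}.\tag{3}$$
Let $\mu_g$ be the law of a subset of $G_g$ that contains each item independently with probability $p$.

Draw hidden items $o_g\in G_g$ uniformly and independently. Under $\mathcal D_o$, a user holds the empty set with probability $1-s$. Otherwise she picks a uniform $g\in[k]$, draws $A\sim\mu_g$, and holds $A\cup\{o_g\}$. The hidden set has value $f_{\mathcal D_o}(\{o_1,\dots,o_k\})=s$.

**Lemma 8.** *Let $M$ users be i.i.d. from $\mathcal D_o$. Every set $S$ of size at most $k$ computed from an $\varepsilon$-LDP transcript satisfies $\mathbb Ef_{\mathcal D_o}(S)\le4ps$.*

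*Proof.* Fix $g$ and the hidden items of the other groups. Let $\mathcal D^j$ be the user distribution with $o_g=j$. Let $\mathcal D^0$ be the distribution in which nothing is added to the sets drawn from $\mu_g$. Denote the transcript laws by $P^j$ and $P^0$, and let $P^j_l$ be the law when user $l$ alone is switched from $\mathcal D^0$ to $\mathcal D^j$.

Let $W_l(\pi|A)$ be the probability of transcript $\pi$ when user $l$ holds $A$ and the others follow $\mathcal D^0$. This channel satisfies the hypothesis of Lemma 5, and $P^0\ge\underline W_l$.

The law of $A\cup\{j\}$ has density $\mathbb 1\{j\in A\}/p$ with respect to $\mu_g$. Therefore
$$P_l^j(\pi)-P^0(\pi)=\frac sk\,\mathbb E_{A\sim\mu_g}\Big[W_l(\pi|A)\Big(\frac{\mathbb 1\{j\in A\}}p-1\Big)\Big].$$
As $j$ ranges over $G_g$, the functions in parentheses are centered and orthogonal, with variance at most $1/p$. Bessel's inequality and Lemma 5 give
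$$\sum_{j\in G_g}\chi^2(P_l^j\|P^0)\le\frac{s^2}{k^2pc_\varepsilon}.$$
By Lemma 6, Jensen's inequality and the definition of $s$,
$$\frac1d\sum_{j\in G_g}\mathrm{TV}(P^j,P^0)\le3\sqrt{\frac{Ms^2}{k^2pdc_\varepsilon}}\le p.$$

Consider the event $\{j\in S,\ |S\cap G_g|\le w\}$. Under $P^0$, its probability averaged over $j\in G_g$ is at most $w/d\le p$. Hence
$$\Pr(o_g\in S,\ |S\cap G_g|\le w)\le2p.$$
At most $pk$ groups have $|S\cap G_g|>w$. So $S$ contains at most $3pk$ hidden items in expectation. The lemma now follows from
$$f_{\mathcal D_o}(S)\le\frac sk\sum_g\big(\mathbb 1\{o_g\in S\}+p|S\cap G_g|\big).\qquad∎$$

**Proof of Theorem 3.** The expected optimum is at least $s$. By Lemmas 7 and 8, the expected $\alpha$-error is at least $\alpha s-8ps-H/M$.

Since $M\ge n$ and $kc_\varepsilon\ge1/e$, (3) gives $sM\ge p^{3/2}n/9$. The ratio $H/n$ tends to zero as $n/k$ grows. For a large enough $C_\alpha$, we therefore have $H/M\le\alpha s/10$. The error is then at least $\alpha s/2$, and (3) completes the proof. ∎

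**Proof of Theorem 4.** We prove the two terms separately. The larger of the two bounds gives the theorem.

*Privacy term.* Draw all $M=NT$ users from $\mathcal D_o$. Given $o$, the action $S_i(t)$ is independent of the users of round $t$. By Lemma 8, its expected reward is at most $4ps$. The hidden set earns $s$ per round in expectation. Every node thus has expected regret at least
$$(\alpha-4p)sT=\Omega_\alpha\big(\min\{T,\sqrt{knc_\varepsilon T/N}\}\big).$$

*Network term.* Take two nodes at distance $D$. Every node is at distance at least $D/2$ from one of them. So for one of the two, say $i$, a fraction $\rho\ge1/2$ of the nodes are at distance at least $D/2$ from $i$. Call these nodes *far*, and give all users at the other nodes the zero utility.

Divide time into phases of $\Delta=\max\{1,\lceil D/2\rceil\}$ rounds. The actions of $i$ in a phase cannot depend on utilities that arrive at far nodes in that phase or later.

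Let $\ell=\lfloor\log_wd\rfloor$, so that $k\ell=\Omega_\alpha(H)$. Start with candidate sets $C_g\subseteq G_g$ of size $w^\ell$. In each of the first $\lceil k\ell/2\rceil$ phases, pick a uniform $g\in[k]$.

- If $|C_g|>1$, replace $C_g$ by a uniformly random subset of size $|C_g|/w$. All far users of the phase hold this new set.
- If $|C_g|=1$, all far users of the phase hold the empty set.

All later utilities are zero. These phases cover $T'=\min\{T,\Delta\lceil k\ell/2\rceil\}$ rounds.

A group must be picked $\ell$ times before its candidate set becomes a singleton. Hence the first case has probability at least $1/2$ in each of these phases. A set with one item from each final $C_g$ earns at least $\rho T'/2$ in expectation.

Given the earlier phases, each item lies in the far users' set with probability at most $p/k$. So node $i$ earns at most $\rho pT'$ in expectation. Its expected regret is at least
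$$\rho(\alpha/2-p)T'=\Omega_\alpha\big(\min\{T,(D+1)H\}\big).\qquad∎$$

### B.3 The Proof of Theorem 5

We hide $r$ candidate solutions, only one of which is good. The moments of the users' sets up to degree $r$ do not reveal which one it is. A randomizer chosen without knowing the candidates captures almost nothing of the higher moments.

**The instance.** By Markov's inequality for polynomials, every polynomial $P$ of degree at most $r$ satisfies $\max_{[0,1]}|P'|\le2r^2\max_{[0,1]}|P|$. Since $k=2r^4$,
$$|P(1/k)-P(0)|\le r^{-2}\max_{[0,1]}|P|.$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\xi$ on $[0,1]$ with total variation $\|\xi\|\le r^{-2}$ such that $\int P\,d\xi=P(1/k)-P(0)$ for all these polynomials. In particular, $\int d\xi=0$.

Let $\nu=\delta_{1/k}-\delta_0-\xi$, where $\delta_t$ is the point mass at $t$. Its moments $\nu_\ell=\int t^\ell d\nu$ vanish for $\ell\le r$, and $|\nu_\ell|\le1$ for $\ell>r$.

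Set $p=1/(rk)$. For $O\subseteq[n]$ and $t\in[0,1]$, let $\mu_{O,t}$ be the law of a set that contains each item independently, with probability $p+t(1-p)$ inside $O$ and $p$ outside. Write $\mu=\mu_{O,0}$, which does not depend on $O$.

Draw disjoint $k$-sets $O_1,\dots,O_r$ and an index $a\in[r]$ uniformly at random. Define
$$\mathcal D_0=\Big(1-\frac{r\|\xi\|}2\Big)\mu+\frac12\sum_{a'=1}^r\int\mu_{O_{a'},t}\,d|\xi|(t),\qquad\mathcal D_a=\mathcal D_0+\frac12\int\mu_{O_a,t}\,d\nu(t).$$
Both are probability distributions. Indeed, $|\xi|-\xi\ge0$, so $\mathcal D_a$ is the sum of $\frac12\mu_{O_a,1/k}$, of $\frac12(1-r\|\xi\|)\mu$, and of a nonnegative measure of mass $r\|\xi\|/2\le1/(2r)$. This decomposition also gives, for $|S|\le k$,
$$f_{\mathcal D_a}(O_a)\ge\frac{1-1/e}2>0.3,\qquad f_{\mathcal D_a}(S)\le\frac3{2r}+\frac{|S\cap O_a|}{2k}.\tag{4}$$
The users are i.i.d. from $\mathcal D_a$.

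**Lemma 9.** *For every fixed function $\varphi:2^{[n]}\to\mathbb R$ and a uniformly random $k$-set $O$,*
$$\mathbb E_O\Big(\int\mathbb E_{\mu_{O,t}}[\varphi]\,d\nu(t)\Big)^2\le2^{-r}\,\mathrm{Var}_\mu\,\varphi.$$

*Proof.* Put $\zeta_j(A)=(\mathbb 1\{j\in A\}-p)/\sqrt{p(1-p)}$. The products $\prod_{j\in U}\zeta_j$ form an orthonormal basis under $\mu$. Let $\hat\varphi(U)$ be the coefficients of $\varphi$ in this basis.

The density of $\mu_{O,t}$ with respect to $\mu$ is $\prod_{j\in O}(1+t\sigma\zeta_j)$, where $\sigma^2=(1-p)/p\le rk$. The integral in the lemma therefore equals
$$\sum_{U\subseteq O,\ |U|>r}\nu_{|U|}\,\sigma^{|U|}\,\hat\varphi(U).$$
By the Cauchy–Schwarz inequality, its square is at most
$$\Big(\sum_{\ell>r}\binom k\ell\Big(\frac{\sigma^2k}n\Big)^\ell\Big)\Big(\sum_{\emptyset\ne U\subseteq O}\Big(\frac nk\Big)^{|U|}\hat\varphi(U)^2\Big).$$
Since $n\ge2rk^3$, the first factor is at most $\sum_{\ell>r}(rk^3/n)^\ell\le2^{-r}$. Since $\Pr(U\subseteq O)\le(k/n)^{|U|}$, the second factor has expectation at most $\mathrm{Var}_\mu\,\varphi$. ∎

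**Proof of Theorem 5.** Let $W_l$ be the randomizer of user $l$. The protocol is non-interactive, so $W_l$ does not depend on the hidden sets. Write $W_l\mathcal D$ for the law of its output on an input drawn from $\mathcal D$.

Apply Lemma 9 to each function $W_l(\pi|\cdot)$. Using $W_l\mathcal D_0\ge\underline W_l$ and Lemma 5, we obtain
$$\mathbb E\,\chi^2(W_l\mathcal D_a\,\|\,W_l\mathcal D_0)\le\frac{2^{-r}}{4c_\varepsilon}.$$
Given the hidden sets and $a$, the messages are independent. The Kullback–Leibler divergence is additive over them and is at most the $\chi^2$-divergence. By Pinsker's and Jensen's inequalities, the expected total variation distance between the transcripts under $\mathcal D_a$ and $\mathcal D_0$ is at most
$$\sqrt{M2^{-r}/(8c_\varepsilon)}\le1/r.$$

Under $\mathcal D_0$, the output $S$ is independent of $a$ given the hidden sets. These sets are disjoint, so $\mathbb E|S\cap O_a|/k\le1/r$. Under $\mathcal D_a$, the same expectation is therefore at most $2/r$. By (4), $\mathbb Ef_{\mathcal D_a}(S)\le5/(2r)$.

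Since $M\ge n\ge2rk^3$, we have $H/M\le2\sqrt{k/n}\le1/r$. Lemma 7 now gives $\mathbb E\bar f(S)\le6/r$, whereas the expected optimum exceeds $0.3$ by (4). The expected $\alpha$-error is thus at least $0.3\alpha-6/r$. ∎
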